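\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\anc}{\operatorname{Anc}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\mo}{\mathsf{m}}
\newcommand{\fa}{\mathsf{f}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Reconstructing pedigrees: a bounded sample identifies the pedigree
of a Wright--Fisher population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pedigree records the parents of every ancestor of a set of living
individuals. Thatte asked whether it is determined by the distribution of
sequences that evolve on it under recombination and mutation (Model RM).
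We answer this question for typical pedigrees. Take $n$ individuals from a
randomly mating population of constant size $N$, haploid or diploid. With
probability at least $1-Ce^{-c\sqrt n}-o(1)$ as $N\to\infty$, the joint
distribution of their sequences determines their pedigree exactly for
$N/(\log N)^{60}$ generations, or up to $\log N$ generations short of the
founders if that comes first. This holds for all crossover and mutation
probabilities in their usual open ranges, and these probabilities are
determined too. Thus a sample whose size does not grow with $N$ identifies
the ancestral pedigree of the entire population over almost $N$
generations. The proof rests on a combinatorial criterion for
identifiability that applies to any pedigree with discrete generations.
\end{abstract}

\section{Introduction}

Inference of evolutionary trees rests on identifiability theorems. Under
mild conditions, two different trees cannot produce the same distribution
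of sequences at their leaves \cite{steel94,chang96}. Within a sexually
reproducing population the place of the tree is taken by the pedigree, in
which each individual has two parents. Each site of the genome is inherited
along its own forest inside the pedigree, and recombination changes the
forest from site to site. It is natural to ask how much of the pedigree the
genomes of living individuals determine. We first recall what is known.

\medskip

\noindent{\em Results of Steel, Hein and Thatte.}
Steel and Hein \cite{sh06} studied the question combinatorially. Thatte
\cite{thatte08} showed that a pedigree need not be determined by its proper
subpedigrees. Thatte and Steel \cite{ts08} gave a Markov process under
which pedigrees are not identifiable, and specially constructed processes
under which they are. Thatte \cite{thatte13} then introduced Model RM,
which combines independent crossovers with symmetric substitutions, and
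posed the identifiability problem for it \cite[Problem 3.1]{thatte13}. He
proved that, when the crossover probability is small enough, the
distribution of extant sequences determines the numbers of certain
sequences of spanning forests. These numbers separate some difficult pairs
of pedigrees. The problem of recovering a pedigree from them was left open.

\medskip

\noindent{\em Results on linked sites.}
Donnelly \cite{donnelly83} described recombination in a pedigree as a
random walk on a hypercube, and observed that some cousin relationships
cannot be told apart. General functions on a hypercube need not be
determined by their values along a random walk either \cite{gg19}.
Kirkpatrick \cite{kirkpatrick} proposed a criterion for two pedigrees to
have equal likelihoods in a model without mutations, and stated that
discrete generation pedigrees without superfluous arcs can be
distinguished. We do not use that statement. Random pedigrees do have
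superfluous arcs, and the proof of the criterion infers an isomorphism of
reduced state spaces from equality of the observed distributions, which is
not valid for hidden Markov models in general.

\medskip

\noindent{\em Results on random pedigrees.}
The closest earlier theorem is due to Kim, Mossel, Ramnarayan and Turner
\cite{kmrt}. They observe the whole extant population, assume that the
population grows by a large constant factor in each generation, and take
the number of generations to be a small multiple of the logarithm of the
number of founders. From short sequences of unlinked blocks over a very
large alphabet, their algorithm recovers most of each generation. The
restriction on depth keeps inbreeding rare; its practical effect is
studied in \cite{mv22}. They ask what can be proved when the population
size is nearly constant, the alphabet is finite, sites are linked, and
mutations or more inbreeding are allowed
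\cite[Questions 1 and 2]{kmrt}.

\medskip

Our main result (Theorem~\ref{thm-main}) concerns the two-parent
Wright--Fisher model with constant population size $N$. With probability at
least $1-Ce^{-c\sqrt n}-o(1)$, the distribution of the sequences of $n$
individuals under Model RM determines every vertex and arc of their
pedigree for $N/(\log N)^{60}$ generations, provided the founders lived at
least $\log N$ generations earlier still. The pedigree is distinguished
from all other discrete generation pedigrees, whatever their sizes and
parameters. Apart from the most recent $(\log N)^{9/4}$ generations, the
ancestors of the sample are the ancestors of everyone now alive. So a
bounded sample identifies almost $N$ generations of the ancestry of the
whole population (Corollary~\ref{cor-population}). Like the results of
\cite{thatte13}, and unlike those of \cite{kmrt}, this is a statement about
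exact distributions. It gives no bound on the sequence length required.

The difficulty is that little of the pedigree is seen directly. An ancestor
with one child in the pedigree is never the meeting point of two lineages,
and for a small sample all recent ancestors are typically of this kind.
Further back, every pair of sampled individuals is related in an enormous
number of ways. We show that linear combinations of observable
probabilities can simulate the effect of sending lineages along prescribed
paths. In this way a small set of ancestors can be examined as though it
were extant, and then replaced by a set of their parents.

Section~\ref{sec-prelim} defines the combinatorial structures that we
need, and Section~\ref{sec-model} defines the models.
Section~\ref{sec-criterion} proves a deterministic criterion for
identifiability. Section~\ref{sec-wf} verifies it for Wright--Fisher
pedigrees and gives applications. Section~\ref{sec-discussion} lists open
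questions. A table of symbols follows the references.

\section{Pedigrees, forks and scaffolds}\label{sec-prelim}

Logarithms are natural unless a base is shown.

\begin{defn}[{\bf Pedigrees}]
A {\em pedigree} on $X$ is a finite directed acyclic graph in which each
vertex has either two distinct parents or none, and $X$ is the set of
vertices without children. The vertices of $X$ are {\em extant}, and those
without parents are {\em founders}. Isomorphisms are required to fix each
vertex of $X$.

All pedigrees in this paper have {\em discrete generations}: the vertices
are divided into generations $0,1,2,\ldots$, generation $0$ is $X$, and the
parents of a vertex of generation $k$ are in generation $k+1$. Generations
may have any sizes, and founders may occur in any of them. We write $P[D]$
for the subgraph of $P$ induced by generations $0,\ldots,D$.
\end{defn}

We picture older generations as higher. A {\em path} always ascends, from
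child to parent. A vertex counts as its own ancestor, and $\anc(A)$ is the
set of ancestors of vertices in $A$. If $A$ lies in generation $k$, its
ancestors {\em at height} $h$ are those in generation $k+h$.

\begin{defn}[{\bf Forks}]
Let $u$ and $z$ be distinct vertices of the same generation. A {\em fork}
with {\em feet} $u,z$ consists of two paths, the $u$-{\em arm} starting at
$u$ and the $z$-{\em arm} starting at $z$, that end at the same vertex and
are otherwise disjoint. That vertex is the {\em top}. The other vertices
form the {\em support}. The {\em height} is the length of either arm.
\end{defn}

\begin{lemma}\label{lem-forks}
Suppose that two forks have the same feet and the same support $S$. Then
either they agree except possibly at the top, or there is a fork of smaller
height with the same feet and with support contained in $S$.
\end{lemma}

\begin{proof}
The set $S$ has two vertices in each generation that it meets. So if the
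$u$-arms agree below the top, the $z$-arms do too. Otherwise, let $v$ be
the vertex at which the $u$-arms first separate. Both vertices of $S$ in
the next generation are parents of $v$. One of them lies on the $z$-arm of
the first fork, and is the top of a lower fork as required.
\end{proof}

\begin{defn}[{\bf Keys}]
Let $A$ be a set of vertices of one generation. A fork with feet
$u,z\in A$ is an $A$-{\em key} if
\begin{itemize}
\item[(K1)] $u$ and $z$ have no common ancestor in a generation below its
top, and every fork with the same feet and height agrees with it except
possibly at the top;
\item[(K2)] each vertex of its support is the end of exactly one path that
starts in $A$.
\end{itemize}
There are one or two forks as in (K1). If there is one, the key is
{\em simple}.
\end{defn}

An $A$-key is also a key for any subset of $A$ that contains its feet.

\begin{defn}[{\bf Scaffolds}]\label{defn-scaffold}
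Let $0=k_0<k_1<\cdots<k_q$, let $t_i:=k_{i+1}-k_i$, and suppose that there
is no founder below generation $k_q$. Let $A_i$ be a set of vertices of
generation $k_i$, called a {\em team}. For each $a\in A_{i+1}$, fix a path
from a member of $A_i$ to $a$, called the {\em track} of $a$. Joining
tracks gives a path from $A_0$ to each team member. This path is its
{\em line}, and the first vertex is its {\em origin}. The teams and tracks
form a {\em scaffold} if, for each $i<q$,
\begin{itemize}
\item[(S1)] no two tracks starting in $A_i$ differ only in their last
vertex;
\item[(S2)] for each $u\in A_i$ and each path $\pi$ of length $t_i$ from
$u$, there are two $A_i$-keys of height greater than $t_i$ whose $u$-arms
begin with $\pi$. Their other feet are distinct and have origins different
from that of $u$, and their other arms do not begin with a track.
\end{itemize}
We fix keys as in (S2), and call them the keys {\em chosen at} $u$. The
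scaffold {\em covers} a path if that path lies on the line of a member of
$A_q$ and ends below generation $k_q$.
\end{defn}

By (S2), each track starting in $A_i$ lies in the support of an $A_i$-key.
By (K2), tracks starting at different members of $A_i$ are therefore
disjoint. Hence lines with different origins are disjoint.

\section{Model RM, random pedigrees and the identifiability problem}
\label{sec-model}

Let $V$ be the set of non-founders of a pedigree $P$. Label the two parents
of each $v\in V$ arbitrarily by $+1$ and $-1$. A {\em state}
$\omega\in\{\pm1\}^V$ selects one parent for each non-founder; states are
the spanning forests of \cite{thatte13}. The {\em lineage} of a vertex is
the path obtained by moving repeatedly to the selected parent. For distinct
$u,z$ of the same generation, let $\tau_{uz}(\omega)$ be the generation in
which their lineages first meet, or $\infty$ if they never meet.

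\medskip

\noindent{\em Model RM$(p,\mu)$} \cite{thatte13}.
Let $\Sigma$ be a fixed finite alphabet with $|\Sigma|\ge2$, let $0<p<1/2$,
and let $0<\mu<1/|\Sigma|$. The state at the first site is uniformly
distributed. From one site to the next, each coordinate changes sign
independently with probability $p$. Given the states, the sites receive
their letters independently. At each site the founders receive independent
uniform letters. Every other vertex copies the letter of its selected
parent, except that it changes to each other letter with probability $\mu$.
We observe the {\em alignment} formed by the sequences of the extant
vertices.

\medskip

\noindent{\em Wright--Fisher pedigrees.}
The {\em population graph} $G$ has $N$ vertices in each of the generations
$0,\ldots,d$. Each vertex $v$ below generation $d$ independently chooses a
uniformly random ordered pair $(v\mo,v\fa)$ of distinct parents in the next
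generation. We call these its mother and father, although individuals have
no sex. Thus $v\fa\mo$ is the mother of the father of $v$. A {\em sample}
is a fixed set $Y$ of $n$ vertices of generation $0$.

The {\em haploid pedigree} of $Y$ is the subgraph of $G$ induced by
$\anc(Y)$. The {\em diploid pedigree} of $Y$ has two vertices $(v,\mo)$ and
$(v,\fa)$, the sequences {\em carried} by $v$, for each $v\in\anc(Y)$. If
$v$ is below generation $d$, the parents of $(v,\alpha)$ are the two
sequences carried by $v\alpha$. As in \cite{thatte13}, the two sequences
of a sampled individual are observed separately. Two non-extant sequences
are carried by the same individual exactly when they have a common child,
so the diploid pedigree records the individuals as well.

\begin{defn}\label{defn-ident}
A pedigree $P$ on $X$ is {\em identifiable to depth} $D$ if the following
holds for all parameters $p,\mu,p',\mu'$ and every pedigree $Q$ on $X$. If
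$P$ under RM$(p,\mu)$ and $Q$ under RM$(p',\mu')$ give the same
distribution on alignments of every length, then $p=p'$, $\mu=\mu'$ and
$P[D]\cong Q[D]$.
\end{defn}

\begin{rem}\label{rem-obstacles}
Not every pedigree is identifiable. If all paths from $X$ to the ancestors
of $v$ pass through $v$, then the ancestry of $v$ has no effect on the
alignment. If $X=\{x,y\}$, then exchanging the labels $x$ and $y$ leaves
the distribution unchanged, although it usually changes the pedigree.
\end{rem}

\section{Identifying a pedigree from its scaffolds}\label{sec-criterion}

\subsection{A sketch of the ideas}

Suppose that two extant vertices $x$ and $y$ are the feet of a key that
passes through the father of $x$. The event that their lineages follow the
key is observable in distribution, and it involves only the coordinates in
the support. From this event and the transition operator we build an
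operator that overwrites those coordinates with the opposite signs. It
sends the lineage of $x$ to its mother. By (K2), it disturbs nothing in the
ancestry of the mother. So we can now observe the mother in place of $x$.
A scaffold supplies the keys needed to repeat this step for a whole team.

Two keys that leave a vertex $v$ through different parents also isolate the
single coordinate $\omega_v$. We show that in any pedigree with the same
distribution, the same operations isolate a single coordinate. This gives a
map between the two vertex sets, and it is the required isomorphism.

\subsection{Matched operators}

Give the real functions on $\{\pm1\}^V$ the inner product
$\langle h_1,h_2\rangle:=\ex[h_1h_2]$, where $\ex$ is the uniform average.
The functions $\chi_S:=\prod_{v\in S}\omega_v$ form an orthonormal basis.
Let $\Lambda_r$ be the projection onto the span of those with $|S|=r$. The
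transition operator of the chain of states is
\[
M:=\sum_r\rho^r\Lambda_r,\qquad \rho:=1-2p.
\]
A function also denotes the operator of multiplication by that function.

For a fork with support $S$, let $\varepsilon_v$ be the sign of the parent
of $v\in S$ on the fork. The {\em cube} of the fork is
$\prod_{v\in S}(1+\varepsilon_v\omega_v)/2$. The indicator $e_{uz,j}$ of
the event $\tau_{uz}=j$ is the sum of the cubes of all forks with feet
$u,z$ and top in generation $j$.

Suppose that $b\in\{1,2\}$ forks agree except at the top. Let $S$ be their
support, $r:=|S|$, and let $s_1,s_2$ be the two highest vertices of $S$.
The sum of their cubes is $b2^{-r}\psi$, where
\begin{equation}\label{eq-psi}
\psi=\begin{cases}
\prod_{v\in S}(1+\varepsilon_v\omega_v)&\text{if }b=1,\\[1mm]
(1+\varepsilon_{s_1}\varepsilon_{s_2}\omega_{s_1}\omega_{s_2})
\prod_{v\in S\setminus\{s_1,s_2\}}(1+\varepsilon_v\omega_v)&\text{if }b=2.
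\end{cases}
\end{equation}
In both cases $\ex\psi=1$ and $\Lambda_r\psi=\pm\chi_S$. Also
$\Lambda_1\psi=\sum\varepsilon_v\omega_v$, where the sum is over $S$ or
over $S\setminus\{s_1,s_2\}$.

For the rest of this section, $P$ under RM$(p,\mu)$ and $Q$ under
RM$(p',\mu')$ give the same distribution on alignments of every length.
Primes mark objects belonging to $Q$. Put $\theta:=1-|\Sigma|\mu$, and for
distinct $x,y\in X$ put $g_{xy}:=\theta^{2\tau_{xy}}$, where
$\theta^\infty:=0$.

\begin{defn}
Operators $B$ for $P$ and $B'$ for $Q$ are {\em matched}, written
$B\sim B'$, if $(B,B')$ lies in the real algebra generated by $(\id,\id)$,
$(M,M')$ and the pairs $(g_{xy},g'_{xy})$. Functions $h$ and $h'$ are
{\em matched}, written $h\approx h'$, if $h=B1$ and $h'=B'1$ for some
$B\sim B'$.
\end{defn}

The generators are self-adjoint, so adjoints of matched operators are
matched. Matched operators take matched functions to matched functions. The
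next lemma follows the classical linear treatment of equivalent hidden
Markov models \cite{bk57}.

\begin{lemma}\label{lem-match}
If $h_1\approx h_1'$ and $h_2\approx h_2'$, then
$\langle h_1,h_2\rangle=\langle h_1',h_2'\rangle$. In particular, a
function is matched to at most one function.
\end{lemma}

\begin{proof}
It is enough to show that $\langle1,B1\rangle=\langle1,B'1\rangle$ for each
word $(B,B')$ in the generators. Let $J$ be the indicator that $x$ and $y$
have the same letter at a given site. The substitution matrix copies a
letter with probability $\theta$, and otherwise replaces it by a uniform
letter. So the conditional expectation of $(|\Sigma|J-1)/(|\Sigma|-1)$,
given the state, is $g_{xy}$. It follows that
\[
\langle1,B_1MB_2M\cdots MB_L1\rangle
\]
is the expectation of a fixed function of the alignment whenever each $B_i$
is $\id$ or some $g_{xy}$. It therefore has the same value for $P$ and $Q$.

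The spectra of $M$ and $M'$ do not contain $0$. Choose a polynomial $f$
with $f(0)=0$ that equals $1$ on both spectra. Inserting $\id=f(M)$ between
adjacent factors writes any word as a linear combination of words of the
displayed form, with the same coefficients for $P$ and $Q$.
\end{proof}

\begin{lemma}\label{lem-param}
If two extant vertices $x,y$ of $P$ are the feet of a key, then $p=p'$ and
$\mu=\mu'$.
\end{lemma}

\begin{proof}
Let $j$ be the height of the key. The functions $g_{xy}$ and $g'_{xy}$ have
the same moments, and hence the same distribution. Their maxima are
therefore equal: $\theta^{2j}=(\theta')^{2j'}$, where $j'$ is the lowest
generation of $Q$ containing a common ancestor of $x$ and $y$. By
polynomial interpolation, $F:=e_{xy,j}$ is matched to $F':=e'_{xy,j'}$.

Suppose that $F$ is a sum of $b\le2$ cubes and $F'$ is a sum of $b'$ cubes.
By Lemma~\ref{lem-forks}, forks contributing to $F'$ with the same support
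differ only at the top. So (\ref{eq-psi}) shows that $F'$ has degree
exactly $2j'$. For every $i\ge0$,
\[
\sum_r\rho^{ri}\|\Lambda_rF\|^2=\langle F,M^iF\rangle
=\langle F',(M')^iF'\rangle=\sum_r(\rho')^{ri}\|\Lambda'_rF'\|^2 .
\]
Comparing the smallest exponentials gives $\rho^{2j}=(\rho')^{2j'}$ and
\[
\|\Lambda'_{2j'}F'\|=\|\Lambda_{2j}F\|=b4^{-j}=\ex F=\ex F'=b'4^{-j'}.
\]
Hence all $b'$ forks have the same support, and $b'\le2$. Now
$b4^{-j}=b'4^{-j'}$ forces $j=j'$. Thus $\rho=\rho'$ and $\theta=\theta'$.
\end{proof}

From now on we assume $p=p'$ and $\mu=\mu'$. Interpolation in $M$ and in
$g_{xy}$ then gives
\begin{equation}\label{eq-basic}
\Lambda_r\sim\Lambda'_r,\qquad e_{xy,j}\sim e'_{xy,j}\qquad(x,y\in X).
\end{equation}

\subsection{Steering lineages}

\begin{defn}[{\bf Overrides}]
Let $K\subseteq V$, and let $\nu$ be a probability distribution on
$\{\pm1\}^K$. The operator
\[
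(Th)(\omega):=\sum_\eta\nu(\eta)\,h(\eta,\omega|_{V\setminus K})
\]
is an {\em override} with {\em domain} $K$. If $\nu$ is uniform we write
$\Pi_K$ for $T$. We say that $T$ {\em sets} $v$ to the sign $\varepsilon$
if $T(\varepsilon\omega_v)=1$; equivalently, $v\in K$ and
$\eta_v=\varepsilon$ with probability one. It {\em follows} a path if it
sets each vertex of the path except the last so as to select the next.
\end{defn}

If $T_1$ and $T_2$ are overrides, then $T_2T_1$ is an override with domain
$K_1\cup K_2$, in which the coordinates in $K_1$ are drawn from $\nu_1$. We
say that $T_1$ has {\em priority}.

If $\xi$ is the density of $\nu$ with respect to the uniform distribution,
then $T=\Pi_K\xi$, and so $TT^*=\ex[\xi^2]\,\Pi_K$. The constant here is
$\langle1,TT^*1\rangle$. By Lemma~\ref{lem-match},
\begin{equation}\label{eq-pi}
\text{if $T\sim T'$ are overrides with domains $K,K'$, then }
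\Pi_K\sim\Pi_{K'}.
\end{equation}

\begin{lemma}\label{lem-key}
Let $T\sim T'$ be overrides with domains $K,K'$, and let $x,y\in X$.
Suppose that $T$ follows disjoint paths from $x,y$ to vertices $u,z$ of
generation $k$, and that $K\cap\anc(\{u,z\})=\emptyset$. Suppose that $T'$
follows paths from $x,y$ to vertices $u',z'$ of generation $k$. Let
$\kappa$ be a key with feet $u,z$, support $S$ and signs $\varepsilon_v$.
Then $Q$ has a fork $\kappa'$ of the same height, with feet $u',z'$,
support $S'$ and signs $\varepsilon'_v$, such that the following hold.
\begin{itemize}
\item[(a)] $\sum\varepsilon_v\omega_v\approx\sum\varepsilon'_v\omega'_v$,
where the sums are over $S$ and $S'$, possibly with the two highest
vertices of each omitted.
\item[(b)] There are overrides $T_\kappa\sim T'_\kappa$ with domains
$K\cup S$ and $K'\cup S'$ such that $T_\kappa$ sets each $v\in S$, other
than the two highest, to $-\varepsilon_v$.
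\end{itemize}
\end{lemma}

\begin{proof}
Let the top of $\kappa$ be in generation $j$, and put $r:=|S|$. For $i>k$
we have $T(e_{xy,i})=e_{uz,i}$. Put $F:=T(e_{xy,j})$ and
$F':=T'(e'_{xy,j})$, so that $F\approx F'$. By (K1), $F=b2^{-r}\psi$ with
$\psi$ as in (\ref{eq-psi}). Since $F'\ne0$, the two paths followed by $T'$
are disjoint. Hence $T'(e'_{xy,i})=T'(e'_{u'z',i})$ for $i>k$.

Consider the forks of $Q$ with feet $u',z'$ and top in generation $j$.
Suppose that $b'$ of them have support disjoint from $K'$. The operator
$T'$ leaves their cubes unchanged. It maps each of the other cubes to a
nonnegative function of degree less than $r$. Therefore
\[
\|\Lambda'_rF'\|\le b'2^{-r}\le\ex F'.
\]
By Lemma~\ref{lem-match}, both outer terms equal $b2^{-r}$. So $b'=b$, the
$b'$ forks have a common support $S'$, and the other cubes are mapped to
zero. A lower fork with feet $u',z'$ and support in $S'$ would give
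$T'(e'_{xy,i})\ne0$ for some $k<i<j$, whereas $T(e_{xy,i})=0$ by (K1).
Lemma~\ref{lem-forks} now shows that $F'=b2^{-r}\psi'$, with $\psi'$ of the
form (\ref{eq-psi}). Let $\kappa'$ be one of these forks. Part (a) is the
relation $\Lambda_1\psi\approx\Lambda'_1\psi'$.

For (b), the operator $Te_{xy,j}\Pi_K$ equals $F\Pi_K$, and likewise in
$Q$. So $\psi\Pi_K\sim\psi'\Pi_{K'}$. Extract the part that raises degree
by $r$:
\[
B:=\sum_i\Lambda_{i+r}\,\psi\Pi_K\,\Lambda_i .
\]
This operator takes $\chi_C$ to $\pm\chi_{C\cup S}$ when $C$ is disjoint
from $K\cup S$, and to zero otherwise. Thus $B^*B=\Pi_{K\cup S}$. The same
calculation holds in $Q$, so $\Pi_{K\cup S}\sim\Pi_{K'\cup S'}$.
Multiplying by $\psi\Pi_K\sim\psi'\Pi_{K'}$ gives matched overrides
$\Pi_{K\cup S}\psi\sim\Pi_{K'\cup S'}\psi'$. Finally, conjugate them by
$\sum_i(-1)^i\Lambda_i$ and its counterpart in $Q$, which replace $\omega$
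by $-\omega$.
\end{proof}

\subsection{The criterion}

\begin{thm}\label{thm-criterion}
Let $D\ge1$, and let $P$ have no founder below generation $D$. If every arc
of $P[D]$ is covered by a scaffold in $P$, then $P$ is identifiable to
depth $D$.
\end{thm}

\begin{proof}
Let $Q$ be as above. The first team of a scaffold contains the feet of a
key, so the parameters agree by Lemma~\ref{lem-param}. Put
$\varphi(v):=v'$ whenever $\omega_v\approx\pm\omega'_{v'}$. By
Lemma~\ref{lem-match}, $\varphi$ is a well defined injective map on some
set of vertices of $P$. Its definition does not refer to a scaffold.

Fix a scaffold. We prove the following statement by induction on $i$.

\begin{quote}
$(*)$ There is a map $u\mapsto u'$ from $A_i$ to generation $k_i$ of $Q$
with this property. For any $u,z\in A_i$ with different origins, there are
overrides $T\sim T'$ such that $T$ follows the lines of $u$ and $z$, the
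domain of $T$ is disjoint from $\anc(A_i)$, and $T'$ follows paths from the
origins of $u,z$ to $u',z'$.
\end{quote}

For $i=0$, take $u'=u$ and identity operators. Suppose that $(*)$ holds for
some $i<q$, and put $t:=t_i$. Apply Lemma~\ref{lem-key} to each key
$\kappa$ chosen at a member of $A_i$. We obtain a fork $\kappa'$, matched
linear functions $\ell_\kappa\approx\ell'_\kappa$ as in (a), and overrides
$T_\kappa\sim T'_\kappa$ as in (b). The domain of $T_\kappa$ meets
$\anc(A_i)$ exactly in the support of $\kappa$.

\medskip

\noindent{\em Isolating coordinates.}
Let $\kappa$ be chosen at $u$. Write $v_0,v_1,\ldots$ for its $u$-arm and
$\varepsilon_0,\varepsilon_1,\ldots$ for the signs along that arm. Use
primes for the $u'$-arm of $\kappa'$. We claim that
\begin{equation}\label{eq-coord}
\varepsilon_s\omega_{v_s}\approx\varepsilon'_s\omega'_{v'_s}
\qquad(0\le s<t).
\end{equation}
We use induction on $s$, for all keys chosen at $u$ together. By (S2),
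there is a key $\lambda$ chosen at $u$ whose $u$-arm begins with
$v_0,\ldots,v_s$ and then goes to the parent of $v_s$ other than $v_{s+1}$,
and whose second foot is not that of $\kappa$. By the induction hypothesis
and uniqueness of matches, the $u'$-arm of $\lambda'$ begins with
$v'_0,\ldots,v'_s$.

Let $K_\lambda,K'_\lambda$ be the domains of $T_\lambda,T'_\lambda$. By
(K2), the support of $\kappa$ meets $K_\lambda$ exactly in
$\{v_0,\ldots,v_s\}$. All these vertices occur in $\ell_\kappa$, because
the height exceeds $t$. So (\ref{eq-pi}) gives
\[
\sum_{h=0}^s\varepsilon_h\omega_{v_h}
=(\id-\Pi_{K_\lambda})\ell_\kappa
\approx(\id-\Pi_{K'_\lambda})\ell'_\kappa .
\]
The right side consists of the terms of $\ell'_\kappa$ whose vertices lie
in $K'_\lambda$. It contains the terms for $v'_0,\ldots,v'_s$. Its squared
norm is $s+1$, so it contains no others. Subtracting the relations for
$h<s$ proves (\ref{eq-coord}).

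It follows that $\varphi(v_s)=v'_s$ for $s<t$, and in particular
$\varphi(u)=u'$. The path $v'_0,\ldots,v'_t$ depends only on the path
$v_0,\ldots,v_t$. If one of two matched overrides follows $v_0,\ldots,v_t$,
then applying them to (\ref{eq-coord}) shows that the other follows
$v'_0,\ldots,v'_t$. When $v_0,\ldots,v_t$ is the track of $a\in A_{i+1}$,
define $a':=v'_t$.

\medskip

\noindent{\em Moving to the next team.}
Take two members of $A_{i+1}$ with different origins. Let their tracks
start at $u$ and $z$, and let the first track be $v_0,\ldots,v_t$. For each
$s<t$, choose a path of length $t$ that begins with $v_0,\ldots,v_s$, then
goes to the parent of $v_s$ other than $v_{s+1}$, and is not a track. This
is possible by (S1). Let $\kappa_s$ be a key chosen at $u$ for that path
whose second foot is not $z$.

The override $T_{\kappa_s}$ sets $v_s$ so as to select $v_{s+1}$. By (K2),
its domain meets the two tracks only in $v_0,\ldots,v_s$. Its domain also
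avoids $\anc(A_{i+1})$. Indeed, a support vertex in $\anc(A_{i+1})$ would
be the end of a path that begins with a track. By (K2), an arm of
$\kappa_s$ would then begin with that track, contrary to our choices.

Now multiply the following overrides, in decreasing order of priority: the
override $T$ given by $(*)$ for $u,z$; then
$T_{\kappa_0},\ldots,T_{\kappa_{t-1}}$; then the overrides constructed in
the same way for the second track. The product follows both lines, and its
domain avoids $\anc(A_{i+1})$. The corresponding product in $Q$ follows
paths to $u'$ and $z'$, since $T'$ has priority. By the preceding step, it
also follows the images of the two tracks. This proves $(*)$ for $i+1$.

\medskip

\noindent{\em The isomorphism.}
We have shown that $\varphi$ fixes $A_0$, and that it takes each covered
arc to an arc of $Q$ between the same generations. Applying this to all
scaffolds shows that $\varphi$ embeds $P[D]$ in $Q[D]$ and fixes $X$. Each
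vertex $v$ below generation $D$ has two parents, and their images are the
two parents of $\varphi(v)$. Every vertex of $Q$ is an ancestor of an
extant vertex. By induction on the generation, the image therefore contains
every vertex and arc of $Q[D]$.
\end{proof}

\section{Reconstructing Wright--Fisher pedigrees under Model RM}
\label{sec-wf}

Throughout this section $N$ is large, and
\[
m_*:=\lceil(\log N)^5\rceil,\qquad
h_0:=\lceil9\log_2\log N\rceil,\qquad
\Delta:=\lceil(\log N)^{9/4}\rceil .
\]
The letters $c$ and $C$ denote positive absolute constants, which may
change between statements. Terms $o(1)$ depend only on $N$. The definition
of an $A$-key involves only ancestors of $A$, so it applies in the
population graph $G$.

\subsection{Keys and common ancestors in a random population}

Let $B$ be a set of vertices of one generation. Reveal the parents of its
ancestors generation by generation, one choice at a time. Each choice falls
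in a given set of size $s$ with conditional probability at most $s/(N-1)$.
A choice of a vertex that has already been chosen is a {\em collision}. We
call $B$ {\em sparse} if it has no collision at heights up to $h_0$. If
$|B|\le3m_*$, there are $O((\log N)^{14})$ choices at these heights. Hence
\begin{equation}\label{eq-sparse}
\Pr\{\text{at least $j$ collisions at heights up to $h_0$}\}
=O\big((\log N)^{28j}N^{-j}\big),\qquad j=1,2.
\end{equation}

\begin{lemma}\label{lem-manykeys}
Let $R$ be a set of $m\le2m_*$ vertices of a generation
$k\le d-0.8\log N$, divided into classes of size at most $m/4$. Let
$v\notin R$ be a vertex of that generation, forming a class of its own, and
put $B:=R\cup\{v\}$. With probability at least
\[
1-Ce^{-c\sqrt m}-C(\log N)^{56}N^{-2},
\]
there is a set $A$, obtained from $B$ by deleting at most one member of
$R$, with the following property. For each $u\in A$ and each path $\pi$ of
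length one from $u$, at least $c\sqrt m$ vertices $z\in A\cap R$ outside
the class of $u$ are joined to $u$ by a simple $A$-key of height greater
than two, whose $u$-arm begins with $\pi$ and whose $z$-arm begins with
$z,z\fa,z\fa\fa$. If $B$ is sparse, then $A=B$ and the same holds for
paths $\pi$ of length two.
\end{lemma}

\begin{proof}
By increasing $C$ we may assume that $m$ is large. Choose $H$ so that
$W:=2^{H-1}$ satisfies
\[
\frac{N}{4\sqrt m}<W^2\le\frac{N}{\sqrt m}.
\]
Then $W=N^{1/2+o(1)}$ and $h_0+2<H\le0.8\log N$. Our keys will have height
$H$.

\medskip

\noindent{\em Heights below $H$.}
We may assume the following four properties.

(i) There is at most one collision at heights up to $h_0$. This follows
from (\ref{eq-sparse}).

(ii) There are at most $(\log N)^8$ collisions at heights below $H$. There
are at most $2(m+1)W$ choices, and each is a collision with conditional
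probability at most $(m+1)W/(N-1)$. The number of collisions is therefore
dominated by a binomial variable of mean $O(m^{3/2})=O((\log N)^{7.5})$.
By the Chernoff bound, (ii) fails with probability at most $N^{-3}$.

(iii) No vertex at height below $H$ is an ancestor of nine members of $B$.
It is enough to consider height $H-1$. Fix nine members and, for each, a
word of length $H-1$ in $\mo,\fa$. Follow the resulting paths in turn.
Until a path meets an earlier one, each of its steps is a new uniform
choice. So it meets an earlier one with conditional probability at most
$8H/N$. Thus (iii) fails with probability at most
$(m+1)^9W^9(8H/N)^8=N^{-7/2+o(1)}$.

(iv) Each $u\in B$ shares an ancestor at height below $H$ with at most
$m/4$ other members of $B$. To see this, reveal the ancestors of $u$ first.
Each of the at most $2(m+1)W$ remaining choices falls on an ancestor of $u$
with conditional probability at most $W/(N-1)$. The number that do so is
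dominated by a binomial variable of mean $O(\sqrt m)$, and exceeds $m/32$
with probability at most $e^{-m/32}$. Every other member that shares an
ancestor with $u$ has an ancestor making such a choice. By (iii), each
choice accounts for at most eight members.

These properties depend only on heights below $H$. We condition on those
heights from now on.

If there is a collision at a height up to $h_0$, and one of the two choices
involved is made by an ancestor of a member of $R$, delete that member.
This defines $A$. Either $A$ is sparse, or its only collision at these
heights is between two ancestors of $v$.

Call a path starting in $A$ {\em clean} if it is the only path from $A$ to
its last vertex. Initial segments of clean paths are clean. A path that is
not clean has a first vertex with at least two children in $\anc(A)$, and
the segment up to that vertex is determined by its last arc. The number of
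such arcs is at most twice the number of collisions. So vertices of this
kind above height $h_0$ spoil at most $2(\log N)^82^{-h_0}W=o(W)$ paths of
length $H-1$.

If $A$ is sparse, each path of length one or two from $A$ therefore has at
least $W/5$ clean extensions of length $H-1$. Otherwise the low collision
is at some height $h\ge2$. It spoils the extensions of two paths of length
$h$ from $v$, and if $h=2$ these paths have different first arcs. So it
spoils at most $W/4$ of the $W/2$ extensions of a path of length one. Again
at least $W/5$ are clean.

\medskip

\noindent{\em Height $H$.}
Fix $u$ and $\pi$. Let $U$ be the set of ancestors of $u$ at height $H-1$,
and reveal their parents. These form a set $U^+$ of size at most $2W$.
Except with probability $N^{-3}$, at most $W/20$ collisions occur among
these choices. Let $U^*$ consist of the vertices of $U^+$ that have exactly
one child in $U$, this child being the end of a clean extension of $\pi$.
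Then $|U^*|\ge2W/5-W/10\ge W/5$.

Let $Z$ be the set of members of $A\cap R$ outside the class of $u$ that
share no ancestor with $u$ at height below $H$. By (iv), $|Z|\ge m/3$. The
ancestors of $Z$ at height $H-1$ lie outside $U$, so their parents have not
been revealed. Call such an ancestor a {\em hit} if it has a parent in
$U^+$. Hits occur independently, each with probability at most $4W/N$.
Call a hit {\em good} if it is the end of a clean path beginning with
$z,z\fa,z\fa\fa$ for some $z\in Z$, its mother is in $U^*$, and its father
is outside $U^+$.

There are at least $mW/15$ ends of such clean paths, since a low collision
between ancestors of $v$ spoils no path from $R$. Each is a good hit with
probability at least $W/(6N)$. The expected number of good hits is thus at
least $\sqrt m/360$. There are at least $\sqrt m/720$ of them, except with
probability $e^{-\sqrt m/2880}$.

Two hits {\em conflict} if they are ancestors of the same member of $Z$.
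The expected number of conflicting pairs is at most
$m(W^2/2)(4W/N)^2\le8$. Disjoint pairs conflict independently. So, as in
the disjointness lemma of \cite{et90}, there are $r$ disjoint conflicting
pairs with probability at most $8^r/r!\le Ce^{-r}$. Take
$r:=\lceil\sqrt m/30000\rceil$, and suppose that a maximal family of
disjoint conflicting pairs has fewer than $r$ pairs. Hits outside the
family do not conflict with each other. By (iii), each hit in the family
conflicts with at most eight of them. Hence at most
$18(r-1)\le\sqrt m/1440$ hits take part in conflicts.

At least $\sqrt m/1440$ good hits remain, and they belong to distinct
members $z$ of $Z$. For each such $z$, the mother of its hit is the only
common ancestor of $u$ and $z$ at height $H$, and there is none lower. She
has exactly one child among the ancestors of $u$ and exactly one among the
ancestors of $z$. Both are ends of clean paths with the prescribed
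beginnings. These paths give a simple $A$-key. A union bound over the at
most $6(m+1)$ pairs $(u,\pi)$ completes the proof.
\end{proof}

Chang \cite{chang99} showed that, $O(\log N)$ generations back, everyone is
an ancestor of either all or none of the present population. We need a
version with a smaller error probability, and include a short proof.

\begin{lemma}\label{lem-chang}
With probability $1-o(1)$ the following holds for every $k$ with
$\Delta\le k\le\min\{d,N\}$. Each vertex of generation $k$ is an ancestor
of either all or none of the vertices of generation $k-\Delta$.
\end{lemma}

\begin{proof}
The numbers of descendants of a given vertex in successive generations form
a Markov chain with absorbing states $0$ and $N$. From state $y$, the next
state is binomial with $N$ trials and success probability at least
$1-(1-y/N)^2$.

If $1\le y\le N/2$, its mean is at least $3y/2$, and it exceeds $5y/4$ with
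probability at least $1-e^{-y/48}$. So from any nonzero state, the chain
passes $N/2$ within $\log_{5/4}N$ steps with probability at least
$\prod_{i\ge0}(1-e^{-(5/4)^i/48})>0$. If $y\ge N/2$, the next value of
$N-y$ has mean at most $(N-y)/2$, and exceeds $N/2$ with probability at
most $e^{-N/8}$. The chain then reaches $N$ within
$\lceil2\log_2N\rceil$ further steps with probability $1-o(1)$.

Thus in any $\lceil8\log N\rceil$ steps the chain is absorbed with
probability at least $c$. It survives $\Delta$ steps unabsorbed with
probability at most $N^{-3}$. There are at most $N^2$ vertices to consider.
\end{proof}

\subsection{The main results}

\begin{prop}\label{prop-scaffolds}
Let $Y$ be a sample of size $n$, and let
$D\le\min\{d-0.9\log N,\ N/(\log N)^{60}\}$. With probability at least
$1-Ce^{-c\sqrt n}-o(1)$, every path of length two in the haploid pedigree
of $Y$ that starts in a generation at most $D$ is covered by a scaffold
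whose chosen keys are simple.
\end{prop}

\begin{proof}
We may assume that $n$ is large. Put $m_0:=\min\{\lfloor n/2\rfloor,m_*\}$,
and fix two disjoint subsets of $Y$ of size $m_0$. We make the following
construction twice, taking $R_0$ to be each subset in turn and $x_*$ to be
a fixed member of the other.

\medskip

\noindent{\em Reference sets.}
Put $k_0:=0$. Call stage $i$ a {\em doubling stage} if $2^im_0<m_*$. At a
doubling stage put
\[
k_{i+1}:=k_i+2,\qquad R_{i+1}:=\{u\mo\mo,\ u\fa\mo: u\in R_i\}.
\]
At any other stage put
\[
k_{i+1}:=k_i+1,\qquad R_{i+1}:=\{u\mo:u\in R_i\}.
\]
Doubling stages occur only if $n<2m_*$, and they have $k_i\le2\log_2m_*$.
We consider stages with $k_i\le D+2$. The set $R_i$ and the ancestors of
$Y$ in generation $k_i$ are independent of the choices made by vertices in
generations $k_i$ and above. We require four events.

(E1) If there are doubling stages, then $Y$ has no collision at heights up
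to $2\log_2m_*+h_0$. The number of choices involved is bounded by a power
of $\log N$, so this fails with probability $o(1)$.

(E2) At each other stage, the vertex of generation $k_i$ on the maternal
line $x_*,x_*\mo,x_*\mo\mo,\ldots$ lies outside $R_i$, and together with
$R_i$ it forms a sparse set. At the first such stage it lies outside $R_i$
by (E1) or by the choice of $x_*$. Sparseness at one stage keeps these
vertices distinct at the next. So by (\ref{eq-sparse}), the additional
failure probability is $O((D+3)(\log N)^{28}/N)=o(1)$.

On these events no two of the vertices listed in the definition of $R_i$
coincide. The origins in $R_0$ divide $R_i$ into $m_0$ equal classes. After
the doubling stages, $m_*\le|R_i|<2m_*$.

(E3) The conclusion of Lemma~\ref{lem-manykeys} holds for
$R_i\setminus\{v\}$ and $v$. At a doubling stage we require this for every
ancestor $v$ of $Y\setminus R_0$ in generation $k_i$. At the other stages
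we require it for every vertex $v$ of generation $k_i$. The doubling stages
contribute a failure probability of at most
\[
\sum_{i\ge0}n4^i\,Ce^{-c\sqrt{2^i\lfloor n/2\rfloor}}+o(1),
\]
which is at most $Ce^{-c\sqrt n}+o(1)$ after changing the constants. The
other stages contribute at most
\[
(D+3)N\big(Ce^{-c\sqrt{m_*-1}}+C(\log N)^{56}N^{-2}\big)=o(1).
\]

(E4) The conclusion of Lemma~\ref{lem-chang} holds.

\medskip

\noindent{\em Covering a path.}
Suppose that these events hold for both choices of $R_0$. Let the given
path start at $w$, in generation $k\le D$. We first choose a path $\gamma$
from $Y$ to $w$. If $k\le\Delta$, take any such path, and use a choice of
$R_0$ that does not contain its first vertex. If $k>\Delta$, use either
choice of $R_0$. By (E4), $w$ is an ancestor of every vertex of generation
$k-\Delta$. So we can let $\gamma$ follow the maternal line of $x_*$ up to
that generation, and then continue to $w$.

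Extend $\gamma$ by the given path, and then arbitrarily to the first
generation $k_q$ with $k_q\ge k+3$. Let $v_i$ be its vertex in generation
$k_i$. For $i<q$, apply (E3) with $v=v_i$. Call a member of $R_i$
{\em lost} if it equals $v_i$, or is deleted in that application of
Lemma~\ref{lem-manykeys}, or is the mother of a lost member of $R_{i-1}$.
By (E1), nothing is lost at a doubling stage. By (E2), nothing is lost
while $\gamma$ follows the maternal line of $x_*$. There are at most
$\Delta+3$ remaining stages, and each loses at most two new members. So at
most $2(\Delta+3)=o(\sqrt{m_*})$ members of any $R_i$ are lost.

For $i<q$, let $A_i$ consist of $v_i$ and the members of $R_i$ that are not
lost. Put $A_q:=\{v_q\}$. The tracks of the $v_i$ are segments of $\gamma$,
and the other tracks are the paths used to define the sets $R_i$. The
origins of the team members then correspond to the classes in
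Lemma~\ref{lem-manykeys}.

Two tracks with the same first vertex have different second vertices and
length two, so (S1) holds. For (S2), use the keys from
Lemma~\ref{lem-manykeys}. At a doubling stage the set is sparse, and there
are at least $c\sqrt{m_0}\ge2$ second feet for each path of length two. At
any other stage at least $c\sqrt{m_*-1}-2(\Delta+3)\ge2$ second feet are
not lost. The corresponding keys are $A_i$-keys. An arm beginning with
$z,z\fa,z\fa\fa$, where $z\in A_i\setminus\{v_i\}$, does not begin with a
track. So we have a scaffold, and it covers the given path.
\end{proof}

\begin{thm}\label{thm-main}
There are absolute constants $c,C>0$ and a sequence $\delta_N\to0$ such
that the following holds. Let $P$ be the haploid or the diploid pedigree of
a sample of $n$ individuals from a Wright--Fisher population of size $N$
and depth $d$. Let
\[
1\le D\le\min\left\{d-\log N,\ \frac{N}{(\log N)^{60}}\right\}.
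\]
Then $P$ is identifiable to depth $D$ with probability at least
$1-Ce^{-c\sqrt n}-\delta_N$.
\end{thm}

\begin{proof}
In the haploid case, each arc of $P[D]$ begins a path of length two. The
result follows from Proposition~\ref{prop-scaffolds} and
Theorem~\ref{thm-criterion}.

In the diploid case, let $Y_1$ be the set of parents of the sample. With
probability $1-o(1)$, the first $\min\{n,m_*\}$ sampled individuals have
distinct mothers, so $|Y_1|\ge\min\{n,m_*\}$. Generations $1,\ldots,d$ of
$G$ form a population graph independent of $Y_1$. Apply
Proposition~\ref{prop-scaffolds} to this graph, with sample $Y_1$. We lift
its scaffolds to $P$.

Call $\sigma(v,\alpha):=v\alpha$ the {\em source} of the sequence
$(v,\alpha)$. The sources of the two parents of a sequence are the two
parents of its source. So each path from $\sigma(u)$ lifts to a unique path
from $u$. Moreover, the ancestors of $u$ at height $h+1$ are the sequences
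carried by the ancestors of $\sigma(u)$ at height $h$. Paths from $u$ to
such a sequence correspond bijectively to paths from $\sigma(u)$ to its
carrier.

Given a scaffold with simple keys, choose for each member of its first team
an extant sequence with that source, and lift all lines. Then $\sigma$ maps
each lifted team bijectively to the original team. Consider a chosen key
with top $w$. Its arms lift to disjoint paths that end at two distinct
sequences with source $w$. Adding either sequence carried by $w$ gives a
fork. By the correspondence above, the lifted feet have no lower common
ancestor, and these are the only two forks of this height. Thus (K1) holds.
Each support vertex other than the feet is carried by a support vertex of
the original key, which gives (K2). Conditions (S1) and (S2) are preserved
because lifting is a bijection on paths from a given sequence.

An arc of $P[D]$ joins some $(v,\alpha)$ to some $(v\alpha,\beta)$. If
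$v\notin Y$, take a scaffold covering the path $v,v\alpha,v\alpha\beta$.
Any lift of it covers the arc. If $v\in Y$, take a scaffold covering a path
that begins with $v\alpha,v\alpha\beta$, and use $(v,\alpha)$ as the extant
sequence with source $v\alpha$. Theorem~\ref{thm-criterion} now applies.
\end{proof}

\subsection{Applications}

Taking $n=N$ shows that, when the whole population is observed, almost
every Wright--Fisher pedigree is identifiable to depth $D$. Beyond the most
recent generations, a bounded sample does nearly as well.

\begin{cor}\label{cor-population}
For each $\delta>0$ there is $n_0$ such that the following holds for all
large $N$, and all $d$ and $D$ as in Theorem~\ref{thm-main}. With
probability at least $1-\delta$, the distribution of the sequences of $n_0$
individuals determines, up to isomorphism, generations $\Delta,\ldots,D$ of
the pedigree of the entire extant population.
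\end{cor}

\begin{proof}
Choose $n_0$ with $Ce^{-c\sqrt{n_0}}<\delta/2$. Suppose that the conclusion
of Lemma~\ref{lem-chang} holds, and let $\Delta\le k\le D$. A vertex of
generation $k$ with an extant descendant is an ancestor of all of
generation $k-\Delta$, and hence of the sample. So the two pedigrees
coincide in these generations. Now apply Theorem~\ref{thm-main}.
\end{proof}

\begin{cor}
If $P$ is identifiable to depth $D$, then $P[D]$, $p$ and $\mu$ are almost
surely determined by one alignment of infinite length.
\end{cor}

\begin{proof}
The states, together with the letters at each site, form an irreducible
finite Markov chain. So the frequency of each finite block of columns
converges almost surely to its probability.
\end{proof}

\begin{rem}
Relation (\ref{eq-basic}) also removes the restriction to small $p$ from
the main theorem of \cite{thatte13}, for discrete generation pedigrees. The
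numbers counted there are numbers of walks on the hypercube of states that
pass through prescribed undirected $X$-forests. The indicator of such a
forest is a polynomial in the $e_{xy,j}$, and the adjacency operator is
$\sum_r(|V|-2r)\Lambda_r$. So two pedigrees with the same number of arcs,
the same parameters and the same distribution have equal counts, for any
$0<p<1/2$.
\end{rem}

\section{Discussion and open questions}\label{sec-discussion}

We have shown that a typical pedigree of constant population size is
identifiable under Model RM, far beyond the depth at which inbreeding
becomes unavoidable, and from a sample of bounded size. We have not tried
to optimise the constants or the power of $\log N$. Several questions
remain.

\medskip

\noindent{\em Sequence length:}
The proof uses polynomial interpolation and repeated normalisation of rare
events, so it gives no practical estimator. How long must an alignment be
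to recover $P[D]$ with high probability?

\medskip

\noindent{\em Very small samples:}
Our failure probability for fixed $n$ does not tend to zero with $N$,
because the sample may have too few keys for the first step. Do three
sequences suffice with probability $1-o(1)$? Does one diploid genome
suffice, up to the exchange in Remark~\ref{rem-obstacles}?

\medskip

\noindent{\em Greater depth:}
After a number of generations of order $N$, one expects an ancestor whose
parents are full siblings. In the haploid pedigree, no scaffold covers an
arc from that ancestor to a parent. Exact identification much beyond this
depth would therefore need a more general kind of key.

\medskip

\noindent{\em Other models:}
We used mutations to read off coalescence times, and discrete generations
to recognise forks in the competing pedigree. It would be interesting to
prove a version of Theorem~\ref{thm-main} without mutations (Model R of
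\cite{thatte13}), with overlapping generations, or for unphased genotypes.

\section*{Nomenclature}

\begin{tabular}{ll}
$P$, $Q$, $X$ & pedigrees and their set of extant vertices\\
$P[D]$ & generations $0,\ldots,D$ of $P$\\
$\anc(A)$ & ancestors of $A$, including $A$\\
$A_i$, $k_i$ & teams of a scaffold and their generations\\
$\omega$, $\tau_{uz}$ & a state; the generation in which two lineages meet\\
$e_{uz,j}$ & indicator of $\tau_{uz}=j$\\
$M$, $\Lambda_r$ & transition operator; projection onto degree $r$\\
$\sim$, $\approx$ & matched operators; matched functions\\
$T$, $\Pi_K$ & an override; the uniform override with domain $K$\\
$N$, $d$, $n$ & population size, depth and sample size\\
$v\mo$, $v\fa$ & mother and father of $v$\\
\end{tabular}

\end{document}
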